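# Ratifiability Without Policy Convergence for Softmax Q-Learning in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike environment, rewards and transitions depend on the agent's policy. Bell, Linsefors, Oesterheld and Skalse proved that if the policy of a value-based agent converges, then its limit is ratifiable. They also showed that the policy need not converge. We remove the convergence hypothesis for softmax Q-learning with sample averages and sufficiently slow cooling. In every finite, continuous Newcomblike decision process, almost surely, the actions that the agent uses steadily in a state are all optimal against a single mixture of the limit points of its policies and value estimates. This covers every action with a positive limiting frequency.

We then show that the result fails for every other regular (in particular, smooth and everywhere positive) exploration rule on three or more actions. For each such rule there is a continuous Newcomblike bandit in which, with positive probability, the sample-average agent forever plays a strictly dominated action with probability bounded away from zero.

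## 1 Introduction

Suppose that an agent repeatedly faces a predictor who inspects its policy before setting the payoffs, as in Newcomb's problem (Nozick, 1969). The agent records how well each action has done and mostly picks the actions with the best records. What will it end up doing?

Bell et al. (2021) answer this question when the policy converges. Their Theorem 2 concerns agents that become greedy and whose Q-values become accurate. It says that the limit is *strongly ratifiable*: it uses only actions that are optimal when the prediction is held fixed at that limit. However, their Theorem 6 gives a problem in which a broad class of agents almost surely do not converge. On such runs Theorem 2 says nothing.

There is a reason to expect ratifiability to fail on these runs. Each Q-value averages over the occasions on which its own action was chosen. If the policy keeps moving, different actions are evaluated against different predictions. An action that is worse under every prediction can then have as good a record as any other, as in Simpson's paradox.

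We show that whether this effect can sustain an action depends on the exploration rule.

- **Softmax agents remain ratifiable (Section 3).** Take a continuous environment and a softmax Q-learner with sample averages and slow cooling. In each state visited infinitely often, one mixture of the agent's limit points makes all steadily used actions optimal simultaneously (Theorem 4). The policy, the Q-values and the action frequencies may all fail to converge. For these agents, the theorem of Bell et al. is the case of a single limit point.
- **No other regular rule has this property (Section 4).** With sample averages and at least three actions, every other regular rule can be made to keep a strictly dominated action forever, with positive probability (Theorem 8).

### 1.1 Related work

Ratifiability is due to Jeffrey (1983). The model and the closest results are those of Bell et al. (2021). Their Theorems 7–9 give necessary conditions on limiting action frequencies in bandits. These assume that the policy concentrates on the exact maximisers of the Q-values, which a softmax policy need not do.

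One way to evaluate all actions on the same footing is to divide the learning rate by the probability of the chosen action (Leslie and Collins, 2005; Sayin et al., 2021). Banchio and Mantegazza (2022) show in a continuous-time model that equal update speeds eliminate dominated actions, whereas ε-greedy Q-learning can sustain them. Our agents update only the chosen action and use no importance weights. Satpathy (2026) finds persistent cycles for logit Q-learners that pool states, at a fixed temperature.

Farina and Perdomo (2026) show that the iterates of a no-regret algorithm form a performatively stable mixture, and Mandal (2026) develops this idea for reinforcement learning. Those results compare the average payoff of a mixture with that of a deviation. Ours concerns each surviving action, and neither assumes nor asserts a regret bound.

Several of our ideas have precedents. Theorem 4 is modelled on the time-average argument for the replicator equation (Hofbauer and Sigmund, 1998), with a different potential and non-uniform weights. Hofbauer and Sandholm (2011) use engineered cycles to keep dominated strategies alive under evolutionary dynamics. Our examples use the ODE method of stochastic approximation (Benaïm, 1999). The property that singles out softmax is Luce's (1959) independence of irrelevant alternatives.

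## 2 Preliminaries

### 2.1 Newcomblike decision processes

A *Newcomblike decision process* (NDP) has finite sets $S$ of states and $A$ of actions, and a discount factor $\gamma\in[0,1)$. An agent with policy $\pi$ that takes action $a$ in state $s$ moves to $s'$ with probability $T(s'\mid s,a,\pi)$. It receives a reward in $[0,1]$ with mean $\bar R(s,a,\pi)$. The NDP is *continuous* if $T$ and $\bar R$ are continuous in $\pi$.

Fixing the argument $\pi$ gives an ordinary MDP. The policy $\pi$ is *strongly ratifiable* if it is optimal in that MDP.

A *bandit* is an NDP with one state and $\gamma=0$. In a bandit we write $q_a(\pi)$ for the mean reward of $a$. An action is *strictly dominated* if some fixed distribution over actions has a higher mean reward at every $\pi$.

### 2.2 Reinforcement learning agents

Let $N_t(a\mid s)$ count the choices of $a$ in $s$ before time $t$, and let $V_t(s)=\max_aQ_t(a\mid s)$. The Q-values start in $[0,D]$, where $D=1/(1-\gamma)$. Only the entry just used is updated:

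$$
Q_{t+1}(a_t\mid s_t)=Q_t(a_t\mid s_t)+\frac{r_t+\gamma V_t(s_{t+1})-Q_t(a_t\mid s_t)}{(N_t(a_t\mid s_t)+1)^\kappa}.
$$

Here $\kappa\in(1/2,1]$. The agent uses *sample averages* if $\kappa=1$. Its policy is

$$
\pi_t(\cdot\mid s)=f\big(\beta_nQ_t(\cdot\mid s)\big),
$$

where $n-1$ is the number of visits to $s$ before time $t$. Throughout, $(\beta_n)$ is a deterministic, positive, nondecreasing sequence with $\beta_n\to\infty$ and $\beta_{n+1}-\beta_n=O(1/n)$.

**Definition 1.** An exploration rule $f:\mathbb R^A\to\Delta(A)$ is *regular* if:

1. it is $C^1$, strictly positive, and unchanged by adding a constant to all coordinates;
2. its derivative has rank $|A|-1$ everywhere;
3. $f_a(y)\to0$ as $\max_by_b-y_a\to\infty$.

It is a *softmax rule* if $f_a(y)\propto p_ae^{\lambda y_a}$ for some $\lambda>0$ and some strictly positive probability vector $p$.

Softmax rules are regular. So is the rule that adds independent standard Gaussian noise to the coordinates and picks the largest, which is not a softmax rule.

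A softmax agent *cools slowly* if

$$
\lambda\limsup_{n\to\infty}n(\beta_{n+1}-\beta_n)<1-\gamma. \tag{1}
$$

An example is $\lambda\beta_n=c\log(n+1)$ with $0<c<1-\gamma$. Logarithmic schedules are the usual way to ensure infinite exploration (Singh et al., 2000).

## 3 Ratifiability without convergence

### 3.1 Ratification by a mixture

Let $K$ be the set of limit points of $(\pi_t,V_t)$ on a given run. It is nonempty and compact. A *mixture* is a probability measure $\mu$ on $K$. Put

$$
q_\mu(a\mid s)=\int\Big[\bar R(s,a,\pi)+\gamma\sum_{s'}T(s'\mid s,a,\pi)V(s')\Big]\,d\mu(\pi,V),
\qquad v_\mu(s)=\int V(s)\,d\mu(\pi,V).
$$

**Definition 2.** A mixture $\mu$ *ratifies* $B\subseteq A$ in state $s$ if $q_\mu(a\mid s)\le v_\mu(s)$ for every $a\in A$, with equality for every $a\in B$.

The same $\mu$ is used to evaluate every action. In a bandit, each action in $B$ is then a best response to one distribution over the agent's limit policies. In particular, $B$ contains no strictly dominated action.

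**Definition 3.** Fix a state $s$ that is visited infinitely often. Let $N_n(a)$ count the choices of $a$ in the first $n-1$ visits. The action $a$ is:

- *persistent* if $\liminf_t\pi_t(a\mid s)>0$;
- *steady* if $\liminf_n\big(N_{\lfloor\rho n\rfloor}(a)-N_n(a)\big)/n>0$ for every $\rho>1$.

Its *lower frequency* is $\liminf_nN_n(a)/n$.

Persistent actions are almost surely steady. Any action whose frequency $N_n(a)/n$ has a positive limit is also steady, even if its probability repeatedly approaches zero.

**Theorem 4.** *Let a softmax agent cool slowly in a continuous NDP. Almost surely, the following hold in every state that is visited infinitely often.*

1. *If $\kappa=1$, a single mixture ratifies the set of all steady actions.*
2. *For any $\kappa\in(1/2,1]$, a single mixture ratifies the set of all persistent actions.*

The proof is in Appendix A. It rests on a cancellation. An action is updated with probability proportional to $e^{\lambda\beta Q(a)}$. If we track $(N(a)+1)^\kappa e^{-\lambda\beta Q(a)}$ instead of $Q(a)$, this factor drops out of the expected change. Each visit then carries the same weight for every action, and these weights define the mixture.

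To recover the theorem of Bell et al. for these agents, suppose that $\pi_t\to\pi_\infty$ and that the Q-values converge, as their hypotheses require. Then $K$ is a single point $(\pi_\infty,V_\infty)$, and the actions used by $\pi_\infty$ are persistent. Theorem 4 becomes the Bellman optimality equation for the MDP fixed at $\pi_\infty$, on the states visited infinitely often. Every action is tried infinitely often in those states, so almost surely they form a closed set in that MDP. Hence $\pi_\infty$ is optimal on them.

### 3.2 Action frequencies

**Corollary 5.** *Let a softmax agent with sample averages cool slowly in a continuous NDP. The following hold almost surely.*

1. *Suppose that every state is visited infinitely often, that the action frequencies in each state $s$ converge to $p^\Sigma(\cdot\mid s)$, and that $V_t$ converges. Then $p^\Sigma$ is optimal in an MDP whose rewards and transitions at each $s$ are those of the NDP, averaged over some distribution $\mu_s$ on the limit policies. Convergence of $V_t$ is unnecessary if $\gamma=0$ or $|S|=1$.*
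2. *Suppose that the NDP is a bandit with $q$ affine in $\pi$, and that each action is either steady or has $\pi_t(a)\to0$. Then the convex hull of the limit policies contains a strongly ratifiable policy.*

*Proof.* For the first claim, the actions in the support of $p^\Sigma(\cdot\mid s)$ are steady. By Theorem 4, $\lim V_t$ solves the Bellman optimality equation of the averaged MDP, and these actions attain the maximum. If $\gamma=0$ or $|S|=1$, the continuation term is the same for all actions and can be dropped.

For the second claim, let $\bar\pi$ be the mean policy under the ratifying mixture. Then $q_\mu=q(\bar\pi)$, and $\bar\pi$ uses only steady actions. ∎

An action that is played only during geometrically spaced stretches of time can have positive lower frequency without being steady. With somewhat slower cooling, such actions can still be ratified one at a time.

**Theorem 6.** *Let a softmax agent with sample averages and $n(\beta_{n+1}-\beta_n)\to0$ act in a continuous NDP. Almost surely, in every state visited infinitely often, each action of positive lower frequency is ratified by some mixture, which may depend on the action.*

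The proof is in Appendix B. The next example shows that Corollary 5 applies to runs on which the policy does not converge, and that mixtures are needed in its conclusion.

**Proposition 7.** *Consider a slowly cooling agent with sample averages and $f_a(y)\propto e^{y_a}$. There is a continuous three-armed bandit in which, with positive probability, the action frequencies converge to the uniform policy, while neither the uniform policy nor any limit point of $\pi_t$ is strongly ratifiable.*

The proof is in Appendix D. By Theorem 4, the policy almost surely does not converge on this event.

## 4 Other exploration rules

When the policy converges, the theorem of Bell et al. applies regardless of how the agent explores. Without convergence, the exploration rule matters.

**Theorem 8.** *Let $|A|\ge3$, and consider an agent with sample averages and a regular rule $f$ that is not a softmax rule. There are a continuous bandit, two actions $1,2$ and an $\varepsilon>0$ such that*

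$$
q_1(\pi)=q_2(\pi)+\varepsilon\quad\text{for every }\pi,
$$

*and such that, with positive probability, every action is persistent.*

The proof is in Appendix E. Under any such rule, the Q-value of some third action affects the odds between actions 1 and 2. Whenever action 1 pulls ahead, the environment moves that third value so as to favour action 2, and then pays a bonus to both actions. Action 2 collects the bonus disproportionately often, and its record catches up.

**Corollary 9.** *Let $|A|\ge3$. For an agent with sample averages, a regular rule $f$ and $n(\beta_{n+1}-\beta_n)\to0$, the following are equivalent.*

1. *$f$ is a softmax rule.*
2. *In every continuous NDP with action set $A$, almost surely, the steady actions of each state visited infinitely often are ratified by a single mixture.*
3. *In every continuous bandit with action set $A$, almost surely, every strictly dominated action has lower frequency zero.*

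*Proof.* Theorems 4 and 6 show that statement 1 implies the other two. If statement 1 fails, Theorem 8 gives a strictly dominated action that is persistent with positive probability. On that event it is almost surely steady and has positive lower frequency, so both other statements fail. ∎

## 5 Conclusion

For slowly cooled softmax Q-learning with sample averages, ratifiability survives the failure of policy convergence once the limit policy is replaced by a mixture of limit points. Among regular rules on at least three actions, only softmax has this property.

The ratifying mixture may depend on the state, and we do not identify it with the unweighted distribution of past policies. Our results do not constrain actions of lower frequency zero. The examples hold with positive probability, and the characterisation is proved only for sample averages.

## A Proof of Theorem 4

We use two standard facts (Williams, 1991, Chapter 12).

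- A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have finite sum.
- For adapted events, the number that have occurred divided by the sum of their conditional probabilities tends to 1, almost surely on the event that this sum diverges.

Fix a state $s$ and index time by its visits $t_1<t_2<\cdots$. Write $Q_n(a)$, $V_n$, $\pi_n(a)$ and $a_n$ for the quantities in state $s$ at the $n$th visit. Let $\mathcal F_n$ be the history just before $a_n$ is drawn. If the visits stop, continue this process artificially with zero targets; nothing is claimed about such runs.

Let $\hat q_n\in[0,D]$ be the target of the $n$th update. Its mean, given $\mathcal F_n$ and $a_n=a$, is

$$
q_n(a)=\bar R(s,a,\pi_{t_n})+\gamma\sum_{s'}T(s'\mid s,a,\pi_{t_n})V_{t_n}(s').
$$

Absorb $\lambda$ into $\beta_n$. By (1), there is $\theta\in(0,1)$ with $D(\beta_{n+1}-\beta_n)\le\theta/n$ for large $n$. Thus $e^{D\beta_n}=O(n^\theta)$. Define

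$$
W_n=\frac{\beta_n}{\sum_bp_be^{\beta_nQ_n(b)}},\qquad \sigma_n=\sum_{m<n}W_m,\qquad M_n(a)=(N_n(a)+1)^\kappa\le n.
$$

In Appendices A and B, the constants $c,C>0$ may depend on the run. For large $n$,

$$
cn^{1-\theta}\le\sigma_n\le Cn\log n. \tag{2}
$$

The potential of action $a$ is

$$
G_n(a)=\frac{M_n(a)e^{-\beta_nQ_n(a)}}{p_a}=\frac{M_n(a)W_n}{\beta_n\pi_n(a)}. \tag{3}
$$

We first show that the noise can be absorbed into a factor tending to 1.

**Lemma 10.** *Almost surely, for each $a$ there is a positive sequence $H_n(a)$ such that $H_n(a)/G_n(a)\to1$ and*

$$
H_{n+1}(a)-H_n(a)=W_n\big(Q_n(a)-q_n(a)+o(1)\big)-(\beta_{n+1}-\beta_n)Q_{n+1}(a)H_n(a). \tag{4}
$$

*Proof.* We suppress the argument $a$. Put $P_n=\sum_{m<n}\pi_m$. Since $\pi_m\ge cm^{-\theta}$, we have $P_n\ge cn^{1-\theta}$ for large $n$. Hence $N_n/P_n\to1$ almost surely, and $\beta_n=O(\log P_n)$. Comparison with $\int^\infty x^{-2\kappa}\log^2x\,dx$ gives

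$$
\sum_n\pi_n\beta_n^2/M_n^2<\infty. \tag{5}
$$

The update rule gives $\log(G_{n+1}/G_n)=J_n-(\beta_{n+1}-\beta_n)Q_{n+1}$, where

$$
J_n=\mathbf 1\{a_n=a\}\left[\kappa\log\Big(1+\frac1{N_n+1}\Big)+\frac{\beta_n}{M_n}(Q_n-\hat q_n)\right].
$$

We have $|J_n|\le C\mathbf 1\{a_n=a\}\beta_n/M_n$ and

$$
\bar J_n:=\mathbb E[J_n\mid\mathcal F_n]=\frac{\pi_n\beta_n}{M_n}\big(Q_n-q_n+O(1/\beta_n)\big).
$$

By (5), $\sum_n\mathbb E[J_n^2\mid\mathcal F_n]<\infty$. Therefore $\sum_n(J_n-\bar J_n)$ converges and $\sum_n\bar J_n^2<\infty$.

Let $\delta_n=\bar J_n-(\beta_{n+1}-\beta_n)Q_{n+1}$. Then $\sum_n\delta_n^2<\infty$, so the tails

$$
\zeta_n=\sum_{m\ge n}\big[\log(G_{m+1}/G_m)-\log(1+\delta_m)\big]
$$

are defined for large $n$ and tend to zero. Set $H_n=G_ne^{\zeta_n}$ for these $n$, and $H_n=G_n$ for the others. For large $n$ we have $H_{n+1}=(1+\delta_n)H_n$. Since $G_n\pi_n\beta_n/M_n=W_n$, this is (4). ∎

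Write $\Delta_n(a)=V_n-Q_n(a)\in[0,D]$. Summing (4) gives

$$
\begin{aligned}
\sum_{m<n}W_m\big(V_m-q_m(a)\big)={}&H_n(a)+\sum_{m<n}W_m\Delta_m(a)\\
&+\sum_{m<n}(\beta_{m+1}-\beta_m)Q_{m+1}(a)H_m(a)+o(\sigma_n).
\end{aligned} \tag{6}
$$

**Lemma 11.** *Suppose that, along some subsequence, the first three terms on the right of (6) are $o(\sigma_n)$ for every $a\in B$. Then a mixture ratifies $B$ in $s$.*

*Proof.* Let $\mu_n$ give weight $W_m/\sigma_n$ to $(\pi_{t_m},V_{t_m})$ for each $m<n$. By compactness, $\mu_n$ converges weakly to some $\mu$ along a further subsequence. Since $\sigma_n\to\infty$, the measure $\mu$ is supported on $K$.

Divide (6) by $\sigma_n$. By continuity of the NDP, the left side tends to $v_\mu(s)-q_\mu(a\mid s)$. The three terms on the right are nonnegative for every $a$, and tend to zero for $a\in B$. ∎

We record one more estimate. The softmax formula gives $\pi_m(a)\le Ce^{-\beta_m\Delta_m(a)}$. If $\kappa=1$ and $a$ has positive lower frequency, then $M_m(a)\ge cm$, and (3) yields

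$$
W_me^{\beta_m\Delta_m(a)}\le C\beta_mH_m(a)/m. \tag{7}
$$

*Proof of Theorem 4.* Let $B$ be the set of steady actions for part 1, or of persistent actions for part 2. If $B$ is empty, Lemma 11 applies at once. Otherwise put $I_n(a)=\sum_{m<n}H_m(a)/m$. We claim that every $a\in B$ satisfies

$$
I_n(a)=o(\sigma_n)\quad\text{and}\quad\sum_{m<n}W_m\Delta_m(a)=o(\sigma_n). \tag{8}
$$

If $a$ is persistent, then $H_m(a)/m=O(W_m/\beta_m)$ by (3), and $\Delta_m(a)=O(1/\beta_m)$. This proves (8) for part 2.

Now let $\kappa=1$ and let $a$ be steady. Fix $\rho>1$, and put $w_m=\sum_{m/\rho\le j<m}W_j$. Since $N_n(a)-P_n(a)=o(n)$, steadiness gives a $\delta>0$ such that

$$
\sum_{m/\rho\le j<m}\pi_j(a)\ge2\delta m
$$

for all large $m$. At least $\delta m$ indices in this window have $\pi_j(a)\ge\delta$, and one of them has $W_j\le w_m/(\delta m)$. For that index, (3) gives $G_j(a)\le w_m/(\delta^2\beta_j)$. Thus $H_j(a)\le w_m$ once $m$ is large.

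By (4), $H_{i+1}(a)-H_i(a)\le(D+1)W_i$ for large $i$. It follows that $H_m(a)\le(D+2)w_m$ for all large $m$. Exchanging the order of summation,

$$
I_n(a)\le O(1)+(D+2)\sum_{j<n}W_j\sum_{j<m\le\rho j}\frac1m\le O(1)+(D+2)\sigma_n\log\rho .
$$

Since $\rho>1$ was arbitrary, $I_n(a)=o(\sigma_n)$. A steady action has positive lower frequency, so (7) and $e^x\ge x$ give $W_m\Delta_m(a)\le CH_m(a)/m$. This completes the proof of (8).

The third term on the right of (6) is at most $I_n(a)+O(1)$. It therefore remains to find a subsequence on which $H_n:=\sum_{a\in B}H_n(a)$ is $o(\sigma_n)$.

If there is none, then $H_n\ge c\sigma_n$ for all large $n$. Put $I_n=\sum_{a\in B}I_n(a)$. By (8), for large $n$,

$$
I_{n+1}-I_n=H_n/n\ge2I_n/n.
$$

Hence $I_n\ge cn^2$, contradicting (2) and (8). Lemma 11 now gives the mixture. ∎

## B Proof of Theorem 6

*Proof.* We keep the notation of Appendix A, and may take $\theta=1/2$. Let $a$ have positive lower frequency, and put $U_n=\sum_{m<n}\sigma_m/m$.

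Summing (4) gives $H_m(a)=O(\sigma_m)$. Since $\beta_{m+1}-\beta_m=o(1/m)$, the third term on the right of (6) is $o(U_n)$. For any $\epsilon>0$ and large $m$, (7) gives

$$
W_m\Delta_m(a)\le\epsilon W_m+DW_me^{\beta_m(\Delta_m(a)-\epsilon)}\le\epsilon W_m+C\beta_me^{-\epsilon\beta_m}\sigma_m/m.
$$

So the second term is $o(\sigma_n+U_n)$. By Lemma 11, it suffices to find a subsequence with $H_j(a)=o(\sigma_j)$ and $U_j=O(\sigma_j)$.

Since $P_n(a)\ge cn$ for large $n$, there is an integer $\rho\ge2$ with $P_{\rho n}(a)-P_n(a)\ge n$ for large $n$. Put $\delta=1/(\rho+1)$. Then at least $\delta n$ indices $j\in[n,\rho n)$ have $\pi_j(a)\ge\delta$.

Let $L=4(1+\log\rho)$, and call $n$ *good* if $U_n\le L\sigma_n$. There are infinitely many good $n$. Otherwise $U_{n+1}\le(1+1/(Ln))U_n$ for large $n$, so $U_n=O(n^{1/4})$, whereas (2) gives $U_n\ge cn^{1/2}$.

If $n$ is good and $\sigma_{\rho n}>\rho^2\sigma_n$, then

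$$
U_{\rho n}\le L\sigma_n+(1+\log\rho)\sigma_{\rho n}\le L\sigma_{\rho n},
$$

so $\rho n$ is good too. By (2), this step cannot be repeated forever. Hence there are arbitrarily large good $n$ with $\sigma_{\rho n}\le\rho^2\sigma_n$.

For each such $n$, choose $j\in[n,\rho n)$ with $\pi_j(a)\ge\delta$ and $W_j\le\sigma_{\rho n}/(\delta n)$. Then

$$
G_j(a)\le\frac{\rho^3\sigma_n}{\delta^2\beta_j}=o(\sigma_j),\qquad U_j\le(L+1+\log\rho)\sigma_j .
$$

These indices form the required subsequence. ∎

## C A lemma for constructing examples

From here on we consider a bandit with rewards in $\{0,1\}$ and means $q_a(\pi)\in[1/4,3/4]$. The agent uses sample averages and a regular rule $f$.

Let $\Pi$ be the orthogonal projection onto $E=\{y\in\mathbb R^A:\sum_ay_a=0\}$. Products and quotients of vectors are taken coordinatewise. Define

$$
y_n=\beta_n\Pi Q_n,\qquad x_n(a)=\frac{N_n(a)+1}{n},\qquad g_n=\frac{\pi_n}{x_n},\qquad h_n=\frac{\beta_n}{n},
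$$

$$
v_n=\Pi\big[g_n\,(q(\pi_n)-Q_n)\big].
$$

Then $\pi_n=f(y_n)$, $\sum h_n=\infty$ and $\sum h_n^2<\infty$. Given a starting index $n_0$, put $\tau_n=\sum_{m=n_0}^{n-1}h_m$.

Because $\beta_n\to\infty$ and $\beta_{n+1}-\beta_n=O(1/n)$, both $n$ and $h_n$ change by a factor $1+o(1)$ over any $\tau$-interval of bounded length, as its first index tends to infinity.

**Lemma 12.** *Let $\mathcal U\subset E$ be compact, with an interior point $y^*$. Let $x^*$ be a strictly positive probability vector, and let $\nu>0$. Write $n_1\le\infty$ for the first $n\ge n_0$ with $y_n\notin\mathcal U$. For every sufficiently large $n_0$, there is an event of positive probability on which $n_1>n_0$ and the following hold for $n_0\le n<n_1$.*

1. *For every $a$,*
$$
\Big|x_n(a)-\frac1n\Big(n_0x_a^*+\sum_{m=n_0}^{n-1}\pi_m(a)\Big)\Big|\le\nu,
\qquad
\big|Q_n(a)-\tfrac12\big|\le\nu+\frac{\sum_{m=n_0}^{n-1}|q_a(\pi_m)-\frac12|}{nx_n(a)}.
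$$
2. *There is a continuous path $\hat y$ with $\hat y(0)=y^*$ that has constant velocity $v_n+O(\beta_n^{-2})$ on $[\tau_n,\tau_{n+1}]$, and stays within $\nu$ of both $y_n$ and $y_{n+1}$ on that interval. The implied constant does not depend on $n_0$.*

*If $n_1=\infty$, then $y_n-\hat y(\tau_n)$ also converges on this event.*

*Proof.* Every finite history of actions and rewards has positive probability. Condition on one with

$$
N_{n_0}(a)=n_0x_a^*+O(1),\qquad Q_{n_0}(a)=\tfrac12+y_a^*/\beta_{n_0}+O(1/n_0).
$$

Then $y_{n_0}=y^*+O(h_{n_0})$.

Consider the sums over $n_0\le m<n$ of $\mathbf 1\{a_m=a\}$ and of $\mathbf 1\{a_m=a\}(r_m-\frac12)$. By Azuma's inequality and a union bound, each differs from the sum of its conditional means by at most $n^{2/3}$ for all $n\ge n_0$, with conditional probability tending to 1 as $n_0\to\infty$.

The coordinates of $f$ are bounded below on $\mathcal U$. So on this event $x_n(a)\ge c$ before $n_1$, where $c>0$ depends only on $f$, $\mathcal U$ and $x^*$. Item 1 follows, because $Q_n(a)$ is a sample average.

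Next,

$$
y_{n+1}-y_n=\beta_n\Pi(Q_{n+1}-Q_n)+(\beta_{n+1}-\beta_n)\Pi Q_{n+1}.
$$

While $y_n\in\mathcal U$ and $\min_ax_n(a)\ge c$, the first term is $h_nv_n$ plus a martingale difference of size $O(h_n)$. The second term is $O(1/(n\beta_n))=h_nO(\beta_n^{-2})$.

Stop the martingale when either condition fails. Since $\sum h_n^2<\infty$, it converges almost surely. By Doob's inequality, its norm never exceeds $\nu/2$, with conditional probability tending to 1. Define $\hat y$ by starting at $y^*$, omitting the martingale differences and interpolating linearly. ∎

## D Proof of Proposition 7

*Proof.* Here $E$ is a plane. Let $w^\perp$ be the rotation of $w\in E$ through a right angle, and let $u$ be the uniform policy. On the annulus $\mathcal A=\{w:1/4\le|w|\le7/4\}$, define

$$
\xi(w)=\frac{(1-|w|)w+w^\perp}{10|w|}.
$$

Fix a small $\ell>0$, and put $\mathcal U=\ell\mathcal A$. Set $q(f(\ell w))=\frac12\mathbf 1+\xi(w)$ for $w\in\mathcal A$, and $q(u)=(\frac34,\frac12,\frac12)$. Extend $q$ continuously to all policies, with coordinates in $[1/4,3/4]$. At $u$ and throughout $f(\mathcal U)$, the policy has full support and the mean rewards are not all equal. None of these policies is strongly ratifiable.

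Apply Lemma 12 with $x^*=u$, $|y^*|=\ell$ and $\nu=\ell^2$. Before $n_1$ we have $x_n=u+O(\ell)$. Let $w_n=y_n/\ell$, and let $d_n\in[0,1]$ be the mean of the three Q-values. Then $v_n=\Phi(w_n;x_n,d_n,\ell)+O(1/\beta_n)$, where

$$
\Phi(w;x,d,\ell)=\Pi\Big[\frac{f(\ell w)}{x}\big(\xi(w)+(\tfrac12-d)\mathbf 1\big)\Big].
$$

This field is smooth in all its arguments. It differs from $\xi$ by $O(\ell+|x-u|)$ in $C^1(\mathcal A)$, uniformly in $d$. For small $\ell$ and large $n_0$, the path $\hat y/\ell$ therefore moves towards the unit circle whenever its norm is $1/2$ or $3/2$. Hence $n_1=\infty$, and all limit policies lie in $f(\mathcal U)$.

It remains to show that $x_n\to u$. The field $\xi$ turns in one direction throughout $\mathcal A$, and its return map to a radial segment is a strict contraction into the interior of that segment. Both properties survive small $C^1$ perturbations. Thus $\Phi$ has a unique periodic orbit in $\mathcal A$, which attracts $\mathcal A$ uniformly. By the implicit function theorem, the orbit and its period depend smoothly on $(x,d,\ell)$.

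The time average of $f(\ell w)$ along solutions therefore converges uniformly to $u+\ell\,\Psi(x,d,\ell)$, where $\Psi$ is $E$-valued and smooth, including at $\ell=0$. When $x=u$, the field commutes with cyclic permutation of the actions. Uniqueness of the orbit then gives $\Psi(u,d,\ell)=0$. So $|\Psi|\le C|x-u|$, with $C$ independent of $\ell$.

Let $e=\limsup_n|x_n-u|$ and fix $\epsilon>0$. Divide $\tau$-time into intervals of a fixed, sufficiently large length. On late intervals, $x_n$ and $d_n$ change by $o(1)$, the martingale contributes $o(1)$, and the step sizes are asymptotically equal. By Grönwall's inequality, $w_n$ stays within $o(1)$ of a solution of $\dot w=\Phi/\ell$ with frozen parameters. Hence the average of $\pi_n$ over each late interval is within $C\ell e+\epsilon$ of $u$.

Since $x_n-\frac1n\sum_{m<n}\pi_m\to0$ almost surely, we get $e\le C\ell e+\epsilon$. With $\ell$ chosen so that $C\ell<1$, letting $\epsilon\downarrow0$ gives $e=0$. ∎

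## E Proof of Theorem 8

We need a differential form of Luce's argument.

**Lemma 13.** *Let $|A|\ge3$ and let $f$ be regular. If $\partial_c\log(f_a/f_b)$ vanishes identically for all distinct $a,b,c$, then $f$ is a softmax rule.*

*Proof.* The hypothesis and invariance under constants give $\log(f_a/f_b)(y)=\phi_{ab}(y_a-y_b)$ for some $C^1$ function $\phi_{ab}$. For distinct $a,b,c$ we have $\phi_{ab}(u)+\phi_{bc}(v)=\phi_{ac}(u+v)$. Differentiating gives $\phi_{ab}'(u)=\phi_{ac}'(u+v)=\phi_{bc}'(v)$ for all $u,v$.

For fixed $c$, all the $\phi_{ac}$ are therefore affine with a common slope $\lambda$. Thus $f_a(y)\propto p_ae^{\lambda y_a}$. Condition 3 of Definition 1 forces $\lambda>0$. ∎

*Proof of Theorem 8.* By Lemma 13, we can label the actions and choose $y^\circ\in E$ so that $\partial_3\log(f_2/f_1)(y^\circ)\ne0$. Put $\pi^\circ=f(y^\circ)$.

**Coordinates.** For $\ell\in(0,1]$ and $z=y-y^\circ$, define

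$$
X=\frac{z_1-z_2}{\ell},\qquad Y=\frac1\ell\log\frac{f_2(y)\pi_1^\circ}{f_1(y)\pi_2^\circ},\qquad Z_j=\frac{z_j-z_2}{\ell}\quad(j\ge4).
$$

These functions are unchanged by adding a constant to $y$. By the inverse function theorem, they are $C^1$ coordinates on $E$ near $y^\circ$. Fix $\ell$ so small that they map a compact neighbourhood $\mathcal U$ of $y^\circ$ bijectively onto $[-2,2]^{|A|-1}$, with $f$ injective and $\partial_3Y\ne0$ on $\mathcal U$. Below, $c,C>0$ depend only on $f$ and this chart.

**The environment.** We choose parameters in this order: large constants $L$ and $\Lambda_0$ depending only on $f$ and the chart, a small $\eta\le1/8$, a large $\Lambda$, and a small $\omega$. Let $\vartheta(u)=\min\{1,\max\{0,u/\eta\}\}$. On $\mathcal U$, put

$$
\xi_2=Y,\qquad \xi_3=\Lambda\,\frac{\vartheta(X+Y)-Y}{\partial_3Y},\qquad \xi_j=-\Lambda_0Z_j\quad(j\ge4).
$$

Since $f$ is injective on $\mathcal U$, these are continuous functions of the policy on $f(\mathcal U)$. Extend them continuously to all policies. Then define, everywhere,

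$$
\xi_1=\xi_2+L\eta^2,\qquad q_a=\tfrac12+\omega\xi_a.
$$

Take $\omega$ small enough that all means lie in $[1/4,3/4]$. We have $q_1=q_2+\varepsilon$ with $\varepsilon=\omega L\eta^2$.

Apply Lemma 12 with $x^*=\pi^\circ$, starting from $(X,Y,Z)=(-1,0,0)$. We choose $\nu$ small and then $n_0$ large, after all the other parameters. On the resulting event we prove by induction that, for all $n\ge n_0$,

$$
y_n\in\mathcal U\quad\text{and}\quad\sum_{m=n_0}^{n-1}|Y(y_m)|\le5\eta n. \tag{9}
$$

This suffices, since every coordinate of $f$ is bounded below on $\mathcal U$. The case $n=n_0$ is immediate.

**Velocity estimates.** Suppose that (9) holds up to $n$. For $n_0\le m\le n$, put

$$
d_m=\frac{Q_m(2)-1/2}{\omega},\qquad \chi_m=\log\frac{x_m(2)\pi_1^\circ}{x_m(1)\pi_2^\circ}.
$$

We have $\xi_2=Y$ and $\pi_m(2)/\pi_m(1)=(\pi_2^\circ/\pi_1^\circ)e^{\ell Y(y_m)}$. So (9) and item 1 of Lemma 12 give

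$$
c\le g_m(a)\le C,\qquad |d_m|+|\chi_m|\le C\eta,\qquad \frac{g_m(2)}{g_m(1)}=e^{\ell Y(y_m)-\chi_m}.
$$

Also $Q_m(a)=Q_m(2)+O(1/\beta_m)$ for every $a$.

Now let $X,Y,Z_j$ denote the coordinates of $\hat y$, and measure time by $\omega\tau$. Up to $\tau_{n+1}$, and while $\hat y\in\mathcal U$, the velocity of $\hat y$ is $\Pi[g(\xi(\hat y)-d\mathbf 1)]$ plus an error. Here $g,d,\chi$ take their values at the current index. By uniform continuity, the choice of $\nu$ and $n_0$ makes the error as small as we wish. Up to such errors,

$$
\begin{aligned}
\dot X&=\frac{g(1)}{\ell}\Big[L\eta^2-(e^{\ell Y-\chi}-1)(Y-d)\Big],\\
\dot Z_j&=-\frac1\ell\Big[g(j)(\Lambda_0Z_j+d)+g(2)(Y-d)\Big].
\end{aligned}
$$

A sufficiently large $\Lambda_0$ keeps $|Z_j|\le1$. When $|Y|\le3\eta$, we have $|(e^{\ell Y-\chi}-1)(Y-d)|\le C\eta^2$, with a constant independent of $L$. Choosing $L$ large and then $\eta$ small, we obtain

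$$
\begin{aligned}
|\dot X|&\le C&&\text{always},\\
\eta^2\le\dot X&\le C\eta^2&&\text{if }|Y|\le3\eta,\\
\dot X&\le-c&&\text{if }|Y-1|\le3\eta.
\end{aligned} \tag{10}
$$

The quantities $d$ and $\xi_a$ for $a\ne3$ are bounded independently of $\eta$ and $\Lambda$. The chain rule therefore gives

$$
\big|\dot Y-g(3)\Lambda\big(\vartheta(X+Y)-Y\big)\big|\le C.
$$

Thus, whenever $Y$ is at distance at least $\eta$ from $\vartheta(X+Y)$, it moves towards that value at speed at least $\Gamma=c\Lambda\eta-C$. Choose $\Lambda$ so that $\Gamma\ge1$ and $|\dot X|\le\eta\Gamma$. In particular, $Y$ stays in $[-\eta,1+\eta]$.

**The cycle.** Starting from $|X+1|\le3\eta$ and $|Y|\le\eta$, the path passes through four phases, for as long as the estimates apply.

1. *Low phase.* While $X\le-\eta$ and $|Y|\le\eta$, we have $\vartheta(X+Y)=0$. So $|Y|\le\eta$ is maintained until $X$ has increased to $-\eta$. From then until $X+Y$ first equals $2\eta$, we have $-\eta\le Y\le3\eta$, and $X$ keeps increasing. The phase ends there, with $X\in[-\eta,3\eta]$. By (10), it lasts between $c/\eta^2$ and $2/\eta^2$.

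2. *Rise.* Now $\vartheta(X+Y)=1$. While $Y\le1-\eta$, we have $\dot Y\ge\Gamma>|\dot X|$, so $X+Y$ increases and $\vartheta$ remains 1. Within time $1/\Gamma$, $Y$ reaches $1-\eta$. Meanwhile $X$ changes by at most $\eta$.

3. *High phase.* While $X\ge-1+2\eta$ and $|Y-1|\le\eta$, we have $\vartheta(X+Y)=1$. So $|Y-1|\le\eta$ is maintained until $X$ has decreased to $-1+2\eta$. From then until $X+Y$ first equals $-\eta$, we have $1-3\eta\le Y\le1+\eta$, and $X$ keeps decreasing. The phase ends there, with $|X+1|\le2\eta$. It lasts at most $C$.

4. *Fall.* Now $\vartheta(X+Y)=0$. While $Y\ge\eta$, we have $\dot Y\le-\Gamma$, so $X+Y$ decreases and $\vartheta$ remains 0. Within time $1/\Gamma$, $Y$ reaches $\eta$, and $X$ changes by at most $\eta$. The conditions for starting a low phase hold again.

**Closing the induction.** The path stays in $[-3/2,3/2]^{|A|-1}$. For small $\nu$, item 2 of Lemma 12 therefore gives $y_{n+1}\in\mathcal U$.

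Phases 2–4 together last at most $C$, and always follow a low phase lasting at least $c/\eta^2$. Each cycle has bounded length, so for large $n_0$ its step sizes are small and differ by a factor of at most 2. Hence at most $C\eta^2(n+1)$ of the indices $n_0,\dots,n$ fall outside low phases.

At an index in a low phase, $|Y(y_m)|\le4\eta$. At any other index, $|Y(y_m)|\le2$. For small $\eta$, it follows that

$$
\sum_{m=n_0}^{n}|Y(y_m)|\le(4\eta+2C\eta^2)(n+1)\le5\eta(n+1).
$$

This proves (9) at $n+1$. Thus $y_n\in\mathcal U$ for all $n\ge n_0$ on an event of positive probability, and on that event every action is persistent. ∎
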